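# An Affine Surface Area Law for Gaussian Mixtures in Boltzmann Approximation Problems

Claude

*Autonomous unpublished manuscript*

*Abstract:* The optimal importance sampling density for a rare event is typically a smooth density cut off at the boundary of the event. Such targets are often fitted by Gaussian mixtures, with the number of components chosen by a rule such as the cross-entropy information criterion (CIC). We ask what determines that number. Suppose that the support, or its complement, is a smooth convex set in $\mathbb R^p$. We prove that the least Kullback–Leibler divergence attainable with $k$ components, multiplied by $k^{2/(p-1)}$, converges. The limit is a universal constant times a power of the affine surface area of the boundary, weighted by the target. The same law holds for the least importance sampling variance. We also find the first-order asymptotics of the number of components selected from $n$ observations with bounded weights, when the CIC penalty is multiplied by a factor growing faster than $\log n$. Among uniform densities on smooth convex bodies, ellipsoids are the hardest to approximate.

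## 1. Introduction

How many components does a Gaussian mixture need when its target is cut off at a curved boundary? We study this question for the Boltzmann approximation problem of Choe, Chen and Terry (2017), in which the target is $q^*=r/\rho$, the function $r$ can be evaluated, and $\rho$ is unknown. Our targets have the form $q^*=f1_\Omega$, where $f$ is smooth and positive on $\mathbb R^p$, $p\ge2$. They arise in several ways.

**Example 1: Rare events.** If $f$ is proportional to an input density and $\Omega$ is a failure region, then $q^*$ is the zero-variance importance sampling density for the failure probability.

**Example 2: Constrained Bayesian inference.** A prior that confines a parameter to $\Omega$ produces a posterior of this form.

**Example 3: Convex bodies.** If $f$ is constant on a convex body $\Omega$, then $q^*$ is uniform, and estimating $\rho$ amounts to estimating a volume.

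Choe et al. fit Gaussian mixtures to a target of the first kind, bounded by a parabola, and select the number of components $k$ by their CIC. Their theory assumes that the target belongs to a model of fixed dimension. The target in their example belongs to none of the models, because no Gaussian mixture has a jump. Thus $k$ must grow with the sample size, and it is natural to ask which feature of the target governs the growth.

We show that to first order a single number does:
$$\mathcal A=\int_{\partial\Omega}f^{\alpha}\,|K|^{1/(p+1)}\,dS,\qquad \alpha=\frac{p-1}{p+1}.\tag{1.1}$$
Here $K$ is the Gauss curvature and $dS$ is surface measure. The values of $f$ away from the boundary do not enter.

Existing results on mixture approximation mostly concern other kinds of targets. Li and Barron (1999) compare finite with continuous mixtures, and Kruijer, Rousseau and van der Vaart (2010) treat smooth densities. Ma, Wu and Yang (2024) find the order of the number of components needed for Gaussian location mixtures. Nguyen (2026) studies when Kullback–Leibler approximation is possible at all, and the preprint *Sharp Gaussian approximation on the line* (2026) gives sharp uniform rates in one dimension.

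For curved jumps, the closest result we know is that of Erb, Hangelbroek and Ron (2019). In the plane, with signed coefficients and weaker smoothness assumptions than ours, they obtain squared $L_2$ error $O(k^{-2}\log^3k)$. Kim et al. (2026) give a lower bound in $\mathbb R^3$ for a restricted class of components. Beh and Morio (2026) compute optimal two-component proposals for a half-space and a paraboloid. Our Theorem 1 gives an exact limit, for probability mixtures with unrestricted covariances, in every dimension $p\ge2$.

On the selection side, Leroux (1992) and Cai, Campbell and Broderick (2021) show that estimates of $k$ can diverge when the truth is not a finite mixture. Maugis and Michel (2011) bound the risk of the selected density. We know of no earlier first-order formula for the selected $k$ under a discontinuous target.

The form of our answer has precedents. Affine surface area governs best approximation of convex bodies by polytopes (Gruber, 1993; Ludwig, 1999; Böröczky, 2000), and an analogous law holds in quantization (Zador, 1982). We borrow their plan of reducing to a local problem, in the penalized form used by Gray, Linder and Li (2002). The obstacle is that a mixture cannot be cut into local pieces: its components overlap on many scales, and a truncated Gaussian is not a Gaussian. We get around this by damping the mixture exponentially in the height above an osculating paraboloid. That height is quadratic, so the damping preserves the Gaussian form.

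Section 2 recalls the background. Section 3 states the results, Section 4 applies them to Examples 1 and 3, and Section 5 discusses their limits. The appendices contain the assumptions and proofs.

## 2. Background

Let $\mathcal G_k$ be the set of Gaussian mixture densities with at most $k$ components. The best approximation error is
$$E_k=\inf_{q\in\mathcal G_k}\mathbb D(q^*\|q).$$
Here $\mathbb D$ is either the Kullback–Leibler (KL) divergence $\int q^*\log(q^*/q)$ or the $\chi^2$ divergence $\int (q^*)^2/q-1$. The first is the cross-entropy up to an additive constant. The second is $n/\rho^2$ times the variance of the importance sampling estimator of $\rho$ based on $n$ draws from $q$.

Suppose that $X_i$ is drawn from a proposal $\pi_i$, which may depend on earlier draws. The cumulative cross-entropy estimate of Choe et al. is
$$\bar{\mathcal C}(q)=-\frac1n\sum_{i=1}^n\frac{r(X_i)}{\pi_i(X_i)}\log q(X_i).$$
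Their CIC adds the penalty $\hat\rho\,d_k/n$ to its minimum over a model. Here $\hat\rho$ estimates $\rho$, and the number of free parameters is
$$d_k=p_*k-1,\qquad p_*=(p+1)(p+2)/2.$$

Let $G$ be the signed distance to $\partial\Omega$, positive in $\Omega$. A *patch* is the intersection of $\partial\Omega$ with a small closed ball centered on it. After a rigid motion, a patch is a graph $x_p=\varrho(\xi)$ over the tangent plane at its center, with $\Omega$ above the graph. Put $a(\xi)=f(\xi,\varrho(\xi))$ and $B(\xi)=\nabla^2\varrho(\xi)$. In these coordinates,
$$f^\alpha|K|^{1/(p+1)}\,dS=a^\alpha|\det B|^{1/(p+1)}\,d\xi.\tag{2.1}$$

## 3. The Affine Surface Area Law

The assumptions are listed in Appendix A. In brief, (A1) says that $f$ is smooth with Gaussian decay, (A2) that $\partial\Omega$ is uniformly smooth, and (A3) that $\Omega$ or its complement is convex.

### 3.1 A local problem on a paraboloid

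It is convenient to drop normalization. A *Gaussian* is a positive multiple of a nondegenerate normal density. A *mixture* $g$ is a finite, possibly empty, sum of Gaussians, and $|g|$ is its number of terms.

Let $F(a,b)=a\log(a/b)-a+b$ in the KL case and $F(a,b)=(a-b)^2/b$ in the $\chi^2$ case. For $0\le\epsilon\le1$ and integrable $u\ge0$, define
$$F_\epsilon(a,b)=F(a+\epsilon a,\,b+\epsilon a),\qquad D_\epsilon(u,g)=\int F_\epsilon(u,g),$$
$$J_\epsilon(u)=\inf_g\{D_\epsilon(u,g)+|g|\},\qquad U(u)=\inf_{g\ge u}\Big\{\int(g-u)+|g|\Big\}.$$
In the KL case $J_0(Nq^*)=\min_k(NE_k+k)$, which is a population version of the CIC.

Write $y=(y',y_p)$ and, for a symmetric matrix $B$, put $h_B(y)=y_p-\frac12y'^TBy'$. For $a,s>0$ and a parallelepiped $P\subset\mathbb R^{p-1}$ centered at the origin, set
$$u_{a,B,s,P}=a\,e^{-sh_B}\,1\{h_B>0,\ y'\in P\},\qquad j_\epsilon(a,B,s)=\inf_P\frac{J_\epsilon(u_{a,B,s,P})}{|P|}.$$

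**Definition 1 (Universal constants).**
$$\Gamma_{\pm,\epsilon}=\liminf_{s\downarrow0}j_\epsilon(1,\pm I,s),\qquad\Gamma_\pm=\sup_{0<\epsilon\le1}\Gamma_{\pm,\epsilon}.$$

The constants $\Gamma_\pm$ depend only on $p$ and on the choice of divergence. We write $\Gamma$ and $\Gamma_\epsilon$ for the constants with sign $+$ when $\Omega$ is convex, and with sign $-$ when its complement is convex.

**Lemma 1 (Scaling).** *Let $\epsilon>0$. If $\pm B$ is positive definite and $\tau=(|\det B|/a^2)^{1/(p+1)}$, then*
$$j_\epsilon(a,B,s)=a^\alpha|\det B|^{1/(p+1)}\,j_\epsilon(1,\pm I,s\tau).$$
*If $B$ is singular, then $j_\epsilon(a,B,s)=0$.*

### 3.2 Reduction to the local problem

Put $\delta=N^{-2/(p+1)}$, so that $N\delta=\delta^{-(p-1)/2}=N^\alpha$. The next lemma shows that the target is cheap to approximate once an exponential boundary layer has been removed.

Fix $m=4p(p+3)$. A *cutoff* is a function $\varphi:\mathbb R^p\to[0,1]$ such that $\varphi^{1/m}$ is smooth with bounded derivatives.

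**Lemma 2 (Envelopes).** *Assume (A1–2), and let $\alpha'=(p-1)/(p+3)$. There is a finite measure $\omega\ll dS$ on $\partial\Omega$ such that, for every cutoff $\varphi$ and all $0<s\le\epsilon\le1$,*
$$\limsup_{N\to\infty}N^{-\alpha}\,U\Big(N\varphi q^*\big[1-(1-\epsilon)e^{-sG/\delta}\big]\Big)\le\epsilon^{\alpha'}\omega(\operatorname{supp}\varphi).$$

For the lower bound we must take an arbitrary mixture apart. At a point $x=(\xi,\varrho(\xi))$ of a patch, define the affine map
$$A_x(y)=\big(\xi+\sqrt\delta\,y',\ \varrho(\xi)+\sqrt\delta\,\nabla\varrho(\xi)^Ty'+\delta y_p\big).$$
Its determinant is $1/N$. Write $A^*u=|\det A|\,u\circ A$, and measure the size of a Gaussian $\gamma$ by
$$\|\gamma\|=\int\gamma\,(1+G_+/\delta)^{-2}.$$

**Lemma 3 (Localization).** *Assume (A2–3). Let $\Sigma$ be a finite disjoint union of patches on which $K\ne0$. Given $L\ge1$ and $0<\eta<1$, put $\Lambda=\{\operatorname{dist}(\cdot,\Sigma)\le L\delta\}$. There is a $T$ with the following property for all large $N$. For every Gaussian $\gamma$ there are a point $x\in\Sigma$, called its anchor, and a function $\bar\gamma\le\gamma$, either zero or a Gaussian, such that*
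$$\int_\Lambda(\gamma-\bar\gamma)\le\eta\|\gamma\|,\qquad\int(1+|y|^2)\,A_x^*\bar\gamma\le T\|\gamma\|.$$

Multiplication by $e^{-sh}$ damps a component inside the paraboloid but amplifies its tail outside. Each component can either be discarded or kept at the price of this amplification. For most $s$, one of the two options is cheap.

**Lemma 4 (Tilting).** *Let $\gamma$ be a Gaussian, and let $h$ be a polynomial of degree at most two that takes both signs. Put*
$$\Delta(s)=\min\Big\{\int_{h>0}\gamma e^{-sh},\ \int_{h<0}\gamma\,(e^{-sh}-1)\Big\}.$$
*Then, for a constant $C_p$ depending only on $p$,*
$$\sum_{l\ge1}\frac{\Delta(e^{-l})}{l}\le C_p\int\gamma\,(1+h_+)^{-2}.$$

Because $\sum1/l$ diverges, this bound yields one value of $s$ at which the total loss over all components is small.

### 3.3 Best approximation

**Theorem 1 (Affine surface area law).** *For either divergence, $0<\Gamma_\pm<\infty$. Under (A1–3),*
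$$\lim_{N\to\infty}N^{-\alpha}J_0(Nq^*)=\Gamma\mathcal A\tag{3.1}$$
*and*
$$\lim_{k\to\infty}k^{2/(p-1)}E_k=\alpha(1-\alpha)^{2/(p-1)}\,(\Gamma\mathcal A)^{(p+1)/(p-1)}.\tag{3.2}$$
*Under (A1–2) alone, $E_k=O(k^{-2/(p-1)})$.*

In the plane, (3.2) reads $k^2E_k\to\frac4{27}(\Gamma\mathcal A)^3$. The curvature is allowed to vanish on part or all of the boundary.

### 3.4 The number of components selected from data

An unrestricted mixture likelihood is unbounded, so some restriction is needed. Let $\mathcal G_{k,n}$ consist of the members of $\mathcal G_k$ with means in $[-n,n]^p$ and covariance eigenvalues in $[n^{-2},n]$.

**Definition 2 (CIC with a penalty multiplier).** For $\lambda_n>0$, let $(\hat k,\hat q)$ minimize
$$\bar{\mathcal C}(q)+\lambda_n\hat\rho\,\frac{d_k}{n}$$
over $k\ge1$ and $q\in\mathcal G_{k,n}$.

The choice $\lambda_n=1$ gives the cumulative CIC. Assumptions (B1–2) require bounded importance weights and a consistent $\hat\rho$. Below, $\Gamma$ is the KL constant.

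**Theorem 2 (Selected number of components).** *Assume (A1–3) and (B1–2).*

*(a) Suppose that $\lambda_n/\log n\to\infty$ and $\lambda_n/n\to0$, and put $N=n/(p_*\lambda_n)$. Then*
$$\frac{\hat k}{N^{(p-1)/(p+1)}}\longrightarrow\frac{2}{p+1}\,\Gamma\mathcal A\quad\text{in probability}.$$
*The squared Hellinger distance between $\hat q$ and $q^*$ is $O_P(N^{-2/(p+1)})$.*

*(b) If $\lambda_n/\log n\to0$, then $\mathbb P(\hat k\ge cn)\to1$ for some $c>0$.*

Part (b) reflects the familiar gain from placing narrow components on single observations. It concerns global minimization. It makes no claim about the EM implementation of Choe et al., which stops early and rejects ill-conditioned fits.

## 4. Application of the Law

Ratios of the limits above do not involve $\Gamma$. Two targets of the same convexity type can therefore be compared explicitly.

### 4.1 Uniform densities

If $q^*$ is uniform on a smooth convex body, then $\mathcal A=|\Omega|^{-\alpha}\int_{\partial\Omega}K^{1/(p+1)}dS$. The affine isoperimetric inequality (Petty, 1985) states that this is at most $p\,v_p^{2/(p+1)}$, where $v_p$ is the volume of the unit ball. Equality holds exactly for ellipsoids.

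Ellipsoids therefore have the largest limit in (3.2) and receive asymptotically the most components in Theorem 2(a). This is so even though they have the shape of a Gaussian level set.

### 4.2 Numerical example

The example of Choe et al. is a standard bivariate normal density restricted to $\{x_2>b-\kappa x_1^2\}$. The complement is convex, and (A1–3) hold. By (2.1),
$$\mathcal A=\Big(\frac{\kappa}{\pi\rho}\Big)^{1/3}\int_{\mathbb R}\exp\Big\{-\frac{\xi^2+(b-\kappa\xi^2)^2}{6}\Big\}\,d\xi .$$
Theorem 2(a) gives $\hat k\sim\frac23\Gamma_-\mathcal A\,\{n/(6\lambda_n)\}^{1/3}$. Table 1 evaluates $\mathcal A$ by the trapezoidal rule, using $\kappa=0.1$ and their estimates of $\rho$.

**Table 1.** Limiting ratios relative to $b=1.5$.

| $b$ | $\rho$ | $\mathcal A$ | Ratio of $\hat k$ | Ratio of $E_k$ |
|---|---|---|---|---|
| 1.5 | 0.0829 | 2.42 | 1 | 1 |
| 2.0 | 0.0302 | 2.69 | 1.11 | 1.4 |
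| 2.5 | 0.0089 | 2.97 | 1.22 | 1.8 |

In this family, an event about nine times rarer asymptotically receives only 22% more components.

## 5. Conclusion

For a density cut off at a convex or concave boundary, the weighted affine surface area determines the leading term of the least cross-entropy error and of the least importance sampling variance over Gaussian mixtures. It also determines the number of components selected by a more heavily penalized CIC.

We characterize $\Gamma_\pm$ by a variational problem but do not evaluate them. For boundaries that violate (A3), we prove only the upper bound on the order. The selection theorem does not cover unbounded weights or the borderline penalty $\lambda_n\asymp\log n$.

## Appendix A: Assumptions and Proofs of the Lemmas

**Assumptions**

- (A1) $f>0$ is $C^\infty$ on $\mathbb R^p$, $f(x)\le Ce^{-c|x|^2}$, and every derivative of $\log f$ grows at most polynomially.
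- (A2) $\Omega$ is open with nonempty boundary. For some $r_0>0$, the function $G$ is $C^\infty$ on $\{|G|<r_0\}$, and each of its derivatives is bounded there.
- (A3) $\Omega$ or its complement is convex.
- (B1) Given the past, $X_i$ has density $\pi_i$, and $q^*\le\bar w\pi_i$ for a fixed constant $\bar w$.
- (B2) $\hat\rho>0$, and $\hat\rho\to\rho$ in probability.

Assumptions (A1–2) cover every smooth positive density on the closure of a bounded smooth domain, after extension of $f$. Assumption (B1) holds if every proposal gives a fixed positive weight to a fixed, sufficiently wide normal density. Throughout, $c$ and $C$ are positive constants that may change between lines.

**Geometry.** Taylor's theorem and the Lipschitz property of $G$ give
$$|G(x)-\nabla G(x_0)^T(x-x_0)|\le C|x-x_0|^2\qquad(x_0\in\partial\Omega,\ x\in\mathbb R^p).\tag{S.1}$$
Uniformly over a patch and over bounded $y$, the point $A_xy$ lies at height $\delta\{h_{B(\xi)}(y)+o(1)\}$ above the graph, and
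$$f\circ A_x\to a(\xi),\qquad G\circ A_x/\delta\to\nu(\xi)h_{B(\xi)},\qquad\nu=(1+|\nabla\varrho|^2)^{-1/2}.\tag{S.2}$$

**The loss.** The function $F_\epsilon$ is convex and positively homogeneous, hence subadditive. It vanishes exactly on the diagonal, and $F_\epsilon(0,b)=b$. It follows that $F_\epsilon$ is nonincreasing in $\epsilon$ and that $F_\epsilon(a,b)\le b-a$ for $b\ge a$. Since $F(a,b)\ge(\sqrt a-\sqrt b)^2\ge b/2-a$,
$$b\le4a+2F_\epsilon(a,b).\tag{S.3}$$
For $\epsilon>0$, the function $F_\epsilon$ is $C_\epsilon$-Lipschitz in $b$ and continuous on the closed quadrant. Homogeneity and uniform continuity then give, for every $\eta>0$,
$$|F_\epsilon(a,b)-F_\epsilon(a',b)|\le\eta(a+b)+C_{\epsilon,\eta}|a-a'|.\tag{S.4}$$

The functionals $J_\epsilon\le J_0\le U$ are subadditive and invariant under $u\mapsto A^*u$. Multiplying $u$ by a constant in $(0,1]$ does not increase them. Finally,
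$$J_0(w+v)\le J_\epsilon(w)+U(v)\qquad\text{if }v\ge\epsilon w.\tag{S.5}$$
Indeed, if $g_0\ge v$, then
$$F(w+v,g_1+g_0)\le F_\epsilon(w,g_1)+F(v-\epsilon w,g_0-\epsilon w)\le F_\epsilon(w,g_1)+g_0-v.$$

**Proof of Lemma 1.** Choose $M$ with $M^TBM=\pm\tau I$, and let $A(y)=(My',\tau y_p)$. The value of $\tau$ gives $a\tau|\det M|=1$, so
$$A^*u_{a,B,s,MP}=u_{1,\pm I,s\tau,P}.$$
The first claim follows because $|P|/|MP|=a\tau=a^\alpha|\det B|^{1/(p+1)}$.

If $B$ is singular, stretch a null direction by a factor $t$. With $u=u_{a,B,s,P}$, this shows that for any mixture $g$,
$$|P|\,j_\epsilon(a,B,s)\le J_\epsilon(tu)/t\le C_\epsilon\|u-g\|_1+|g|/t.$$
Let $t\to\infty$, and use the density of mixtures among nonnegative integrable functions. ∎

The next lemma uses a corrected convolution, as in Kruijer et al. (2010).

**Lemma 5.** *Let $v\ge0$ be supported in $\{|y|\le M\}$, with $\|v\|_{C^{2m}}\le M$. Then $U(Tv^m)\le C_{p,M}T^{2p/m}$ for $T\ge1$.*

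*Proof.* Put $u=v^m$ and $\sigma=T^{-1/m}$, and let $\mathsf n_\sigma$ be the $N(0,\sigma^2I)$ density. With $\triangle$ denoting the Laplacian, set
$$u_\sigma=\sum_{i<m/2}\frac{(-\sigma^2\triangle/2)^iu}{i!}.$$
The derivative of $u_\sigma*\mathsf n_\sigma$ with respect to $\sigma^2$ telescopes to a term of size $O(\sigma^{m-2})$. Hence $\|u_\sigma*\mathsf n_\sigma-u\|_\infty\le C\sigma^m$.

Since $|\triangle^iu|\le Cv^{m-2i}$, we have $u_\sigma\ge0$ where $v\ge C\sigma$, and $|u_\sigma|\le C\sigma^m$ elsewhere. Also $\int u_\sigma=\int u$ and $\|u_\sigma\|_{C^m}\le C$.

By Poisson summation, the Riemann sum of $\psi\in C_c^m$ on the lattice $\sigma^2\mathbb Z^p$ has error at most $C\sigma^{2m}\max_{|\beta|=m}\|\partial^\beta\psi\|_1$. Apply this to $u_\sigma$ and to $u_\sigma\mathsf n_\sigma(x-\cdot)$. The mixture
$$g=\sigma^{2p}\sum_{z\in\sigma^2\mathbb Z^p}(u_\sigma(z))_+\,\mathsf n_\sigma(\cdot-z)$$
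then satisfies $g\ge u-C\sigma^m$, $\int g\le\int u+C\sigma^m$ and $|g|\le C\sigma^{-2p}$. Add $C\sigma^me^{-|y|^2}$ to obtain a majorant of $u$, and multiply by $T$. ∎

**Proof of Lemma 2.** We use the parabolic scaling familiar from curvelets (Candès and Donoho, 2004).

Put $\theta(t)=1-(1-\epsilon)e^{-st/\delta}$. This function is nondecreasing, and
$$\theta(t)\le2\epsilon t/\delta\quad(t\ge\delta),\qquad|t^i\theta^{(i)}(t)|\le i!\,\theta(t)\quad(t>0).\tag{S.6}$$
Take partitions of unity $\sum_{z\in\mathbb Z^p}\psi(x-z)=1$ and $\sum_{i\in\mathbb Z}\zeta(2^{-i}t)=1$ for $t>0$. Choose them so that $\psi^{1/m}$ and $\zeta^{1/m}$ are smooth and supported in $[-1,1]^p$ and $[1/2,2]$, respectively.

Let $a_z=e^{-c_0|z|^2}$, with $c_0$ small. By (A1), $f\le Ca_ze^{-c_0|x|^2}$ on $Q_z=z+[-1,1]^p$, and the derivatives of $(\psi(\cdot-z)f/a_z)^{1/m}$ are bounded uniformly in $z$. Split $N\varphi q^*\theta(G)$ by the functions $\psi(\cdot-z)$, and put
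$$t_z=\delta(\epsilon a_z)^{-2/(p+3)}\ge\delta.$$

Fix a small constant $r_1<r_0/4$. If $t_z>r_1$, then $Na_z\le C_\epsilon\delta$. The sum of all these pieces therefore lies below one Gaussian of bounded mass.

For each remaining $z$, split further by $\zeta(G/t)$, where $t=2^it_z$. There are three kinds of terms.

*Middle terms: $t_z\le t\le r_1$.* Split once more by $\psi(x/\sqrt t-b)$, $b\in\mathbb Z^p$. Each nonzero piece lies within $C\sqrt t$ of some $x_0\in\partial\Omega$. Let $A$ send $0$ to $x_0$, scaling the tangent directions by $\sqrt t$ and the normal direction by $t$.

By (S.1), the pullback of the piece is supported in a fixed ball. On that ball $G\circ A/t$ has bounded derivatives of every order, by (A2). By (S.6), the pullback equals $Tv^m$, with $v$ as in Lemma 5 and
$$T=Na_z\,\frac{\epsilon t}{\delta}\,t^{(p+1)/2}=2^{i(p+3)/2}.$$
The value of $U$ on this piece is thus at most $C2^{i/4}$.

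*Bottom terms: $t<t_z$.* Add these terms and split the sum at scale $\sqrt{t_z}$ in the same way. Each pullback is bounded and supported in a fixed ball. One Gaussian covers it at cost at most $C$. We count these pieces with those for $i=0$.

*Top terms: $t>r_1$.* Their sum is supported in $\{G\ge r_1/2\}$. Replacing $\theta$ by $1$ there adds $o(1)$ to the total mass. For large $N$ we have $Na_z\le t_z^{-(p+3)/2}$, so Lemma 5 bounds the cost by $Ct_z^{-1/4}$. The sum over $z$ is $O(\delta^{-1/4})=o(N^\alpha)$.

Let $S_{z,t}$ be the area of the part of $\partial\Omega$ within $C\sqrt t$ of $Q_z\cap\operatorname{supp}\varphi$. There are at most $Ct^{-(p-1)/2}S_{z,t}$ pieces with indices $(z,i)$, $i\ge0$. Their total cost is at most
$$CN^\alpha(\epsilon a_z)^{\alpha'}\,2^{-i/4}\,S_{z,t}.$$
The areas $S_{z,t}$ are uniformly bounded. For fixed $(z,i)$, they converge to the area of $\partial\Omega\cap Q_z\cap\operatorname{supp}\varphi$.

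The constant depends on $\varphi$ only through the derivatives of $\varphi^{1/m}\circ A$. These are uniformly bounded and tend to zero with $t$. For each fixed $(z,i)$, the constant is therefore eventually independent of $\varphi$. Dominated convergence proves the lemma, with $d\omega=C\sum_za_z^{\alpha'}1_{Q_z}\,dS$. ∎

The Gaussians used in this proof have means of size $O(\sqrt{\log N})$ and covariance eigenvalues in $[c\delta^2,C]$.

**Proof of Lemma 3.** Constants may depend on $\Sigma$, $L$ and $\eta$. Normalize $\gamma$ to have mass one, and put
$$\mu_0=\int_\Lambda\gamma,\qquad\Psi(t)=\int_{G\le t\delta}\gamma.$$
If $\mu_0\le\eta\|\gamma\|$, take $\bar\gamma=0$. Otherwise
$$\Psi(t)\le(1+t)^2\|\gamma\|\le(1+t)^2\mu_0/\eta\qquad(t\ge0).\tag{S.7}$$

*Step 1.* We find a convex set containing $\Lambda$ such that the normalized restriction $\mu$ of $\gamma$ to it satisfies $\mu(\Lambda)\ge c$.

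If the complement of $\Omega$ is convex, then $\{G\le L\delta\}$ is such a set, by (S.7).

If $\Omega$ is convex, we show that $\mathbb R^p$ is such a set. Let $\Phi$ be the standard normal distribution function. Ehrhard's (1983) inequality says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski convex combinations of convex sets. Since $G$ is concave, $z(t)=\Phi^{-1}(\Psi(t))$ is convex, with the value $+\infty$ allowed. By (S.7),
$$\Psi(L)-\Psi(-L)\ge\mu_0\ge c\Psi(L).$$
This settles the case $z(L)>-1$.

Suppose that $z(L)=-b\le-1$. Because $(\log\Phi)'(z)\le1+|z|$ for $z\le0$, the last display implies $z(L)-z(-L)\ge c/b$. Convexity gives $z(Cb^2)\ge0$. Hence, by (S.7),
$$\tfrac12\le\Psi(Cb^2)\le Cb^4\mu_0\le Cb^4\Phi(-b).$$
So $b\le C$ and $\mu_0\ge c$.

*Step 2.* Every line meets $\Lambda$ in a set of length at most $C\sqrt\delta$. To see this, cover $\Sigma$ by finitely many balls on which $\nabla^2\varrho$ is uniformly definite. Along a unit-speed line in such a ball, consider the height $x_p-\varrho(x')$. Its first derivative is bounded away from zero if the line is nearly vertical, and its second derivative is bounded away from zero otherwise. On $\Lambda$ the height is $O(\delta)$, which gives the claim.

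A log-concave density with mean zero and identity covariance is at most $C_pe^{-c_p|x|}$ (Kim and Samworth, 2016). Let $\sigma^2$ be the largest covariance eigenvalue of the log-concave measure $\mu$. Integrating along lines parallel to the corresponding axis gives
$$c\le\mu(\Lambda)\le C\sqrt\delta/\sigma.$$
Thus $\sigma\le C\sqrt\delta$.

By Chebyshev's inequality, a ball of radius $C\sqrt\delta$ contains all but any prescribed fraction of $\mu(\Lambda)$. By (S.1), its intersection with $\Lambda$ lies in $A_x\{|y|\le M\}$, for some $x\in\Sigma$ and a constant $M$. Since $\mu_0\le(1+L)^2\|\gamma\|$, we can arrange that the $\gamma$-mass of $\Lambda$ outside this set is at most $\eta\|\gamma\|/2$.

*Step 3.* Put $\bar\gamma=\gamma\exp(-\kappa|A_x^{-1}\cdot|^2)$, where $\kappa M^2(1+L)^2=\eta/2$. Then
$$\int_\Lambda(\gamma-\bar\gamma)\le\eta\|\gamma\|/2+\kappa M^2\mu_0\le\eta\|\gamma\|.$$
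By (S.1), $G_+(A_xy)/\delta\le C(1+|y|^2)$ for all $y$. The second claim follows with $T=C\sup_y(1+|y|^2)^3e^{-\kappa|y|^2}$. ∎

**Proof of Lemma 4.** Constants here depend only on $p$. The function $M(s)=\int\gamma e^{-sh}$ is convex and finite near $0$, and it tends to infinity at the right end of its domain. Let $\beta$ minimize it on $[0,\infty)$.

Take probabilities under the normal density $\gamma e^{-\beta h}/M(\beta)$. Put $\sigma^2=\mathbb Eh^2$ and $Y=h/\sigma$. Minimality gives $\mathbb EY\le0$, with equality if $\beta>0$.

The variable $Y$ is a polynomial of degree at most two in a standard normal vector $Z$. Its coefficients are bounded because $\mathbb EY^2=1$. We use three facts.

1. $\mathbb Ee^{c_0|Y|}\le C$ for some $c_0>0$, because $|Y|\le C(1+|Z|^2)$.
2. $\mathbb P(|Y|\le t)\le C\sqrt t$. This is the inequality of Carbery and Wright (2001) in degree two.
3. $\mathbb P(Y\le-c)\ge c$. If $\mathbb EY=0$, then also $\mathbb P(c\le Y\le C)\ge c$, and $\mathbb P(-t\le Y\le0)\ge ct$ for $0<t\le1$.

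To prove fact 3, note that fact 2 gives $\mathbb E|Y|\ge c$. The first two bounds then follow from the Paley–Zygmund and Chebyshev inequalities. When $\mathbb EY=0$, they provide two balls of a fixed radius, in a fixed bounded region of $Z$-space, on which $Y\ge c$ and $Y\le-c$ respectively. Join the balls by parallel segments. Since $Y$ is $C$-Lipschitz in this region, each segment spends length at least $ct$ in $\{-t\le Y\le0\}$. Fubini's theorem gives the last bound.

Put $b=\beta+c_0/\sigma$. Fact 1 gives $M(b)\le CM(\beta)$. For $s\le b$, convexity of the exponential yields
$$\int_{h<0}\gamma(e^{-sh}-1)\le(s/b)M(b).$$
For $s>b$ we have $(s-\beta)\sigma\ge c_0s/b$, so fact 2 yields
$$\int_{h>0}\gamma e^{-sh}\le M(\beta)\,\mathbb Ee^{-(s-\beta)\sigma|Y|}\le CM(\beta)\sqrt{b/s}.$$
In both cases,
$$\Delta(e^{-l})\le CM(\beta)\,e^{-|l+\log b|/2}.\tag{S.8}$$

It remains to bound $M(\beta)$. With $z=\beta\sigma$,
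$$W:=\int\gamma(1+h_+)^{-2}=M(\beta)\,\mathbb E\big[e^{zY}(1+\sigma Y_+)^{-2}\big].$$
If $\beta=0$, fact 3 gives $M(\beta)\le CW$. If $\beta>0$, it gives
$$M(\beta)\le CW\min\{1+z,\ (1+\sigma)^2e^{-cz}\}.$$
Since $\sigma=(z+c_0)/b$, the second entry is at most $C(1+1/b)^2e^{-cz/2}$. Use the first entry when $z\le(4/c)\log(1+1/b)$, and the second otherwise. In all cases,
$$M(\beta)\le CW\log(e+1/b).$$
Finally, $\log(e+1/b)\le l\,(3+|l+\log b|)$ for $l\ge1$. Insert these bounds in (S.8), divide by $l$, and sum. ∎

## Appendix B: Proof of Theorem 1

Lemma 2 with $\varphi=1$ and $\epsilon=1$ gives
$$\limsup_N N^{-\alpha}J_0(Nq^*)\le\omega(\partial\Omega)<\infty.\tag{S.9}$$

**Lower bound.** We prove that, for $0<\epsilon\le1$,
$$\liminf_NN^{-\alpha}J_\epsilon(Nq^*)\ge\Gamma_\epsilon\mathcal A.\tag{S.10}$$
We may assume that $\mathcal A>0$. Let $g=\sum_j\gamma_j$ attain $J_\epsilon(Nq^*)$ to within $1$. By (A1–2), $\int q^*(1+G_+/\delta)^{-2}\le C\delta$. Hence (S.3) and (S.9) give
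$$\sum_j\|\gamma_j\|\le C_0N^\alpha.\tag{S.11}$$

Fix $\Sigma$ as in Lemma 3 and a number $\Gamma'<\Gamma_\epsilon$. By Lemma 1, there is an $l_0\ge1$ such that
$$j_\epsilon(a(\xi),B(\xi),s)\ge\Gamma'a(\xi)^\alpha|\det B(\xi)|^{1/(p+1)}\quad\text{on }\Sigma,\text{ for all }s\le e^{-l_0}.\tag{S.12}$$
Choose further parameters in the following order:

- an integer $l_1$ that makes $H=\sum_{l=l_0}^{l_1}1/l$ large;
- a number $L$ that makes $\vartheta=e^{l_1}\sup_{t\ge L}(1+t)^2\exp(-te^{-l_1})$ small;
- a small $\eta$, with $T$ and the functions $\bar\gamma_j$ given by Lemma 3 for $(2L,\eta)$;
- a number $R\ge L$ that makes $TR^{-1/2}$ small, and at most $1$.

We then let $N\to\infty$. Constants $C$ may depend on $\epsilon$ and $\Sigma$, but not on these four choices.

*Assigning components to tiles.* Let $P$ be the centered cube of side $R$. Tile the coordinate plane of each patch by cubes $\xi_i+\sqrt\delta P$, and retain the tiles that meet the domain of the patch. Call a tile *inner* if it lies in that domain. Let $A_i$, $a_i$, $B_i$ and $h_i=h_{B_i}$ correspond to $\xi_i$, and put
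$$W_i=\{y'\in P,\ |h_i|\le R\},\qquad Z_i=\{y'\in P,\ 0<h_i<L\}.$$
For large $N$, the sets $A_iW_i$ are disjoint up to null sets. For inner tiles, $A_iZ_i$ lies in the layer $\Lambda$ of Lemma 3.

Let $g_i$ be the sum of the $A_i^*\bar\gamma_j$ whose anchors lie over tile $i$. Put $\tilde g_i=A_i^*g$, so that $g_i\le\tilde g_i$, and put $m_i=\int_{W_i^c}g_i$.

Under a uniformly random translation of the tiling, an anchor lies within $\sqrt{R\delta}$ of a tile boundary with probability at most $CR^{-1/2}$. For any other anchor $x$ over tile $i$, the set $A_x\{|y|\le c\sqrt R\}$ lies in $A_iW_i$. By Lemma 3, Chebyshev's inequality and (S.11), some translation therefore satisfies
$$\sum_im_i\le CTR^{-1/2}N^\alpha.\tag{S.13}$$

We need three further estimates. First, on $A_iZ_i$, the mass of $g$ not represented in $g_i$ comes from the differences $\gamma_j-\bar\gamma_j$ and from components assigned to other tiles. So
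$$\sum_{i\text{ inner}}\int_{Z_i}(\tilde g_i-g_i)\le\eta C_0N^\alpha+\sum_im_i.\tag{S.14}$$
Second, (S.2) gives $G_+\circ A_i/\delta\le(h_i)_++1$ on $W_i$. Hence
$$\sum_i\int g_i\,(1+(h_i)_+)^{-2}\le4C_0N^\alpha+\sum_im_i\le CN^\alpha.\tag{S.15}$$
Third, $q^*\circ A_i-a_i1_{h_i>0}$ tends to zero in $L^1(W_i)$, uniformly in $i$. There are $O(N^\alpha)$ tiles, and $\sum_i\int_{W_i}\tilde g_i\le(R+2)^2C_0N^\alpha$. Thus (S.4) gives
$$\sum_i\int_{W_i}F_\epsilon(a_i1_{h_i>0},\tilde g_i)\le D_\epsilon(Nq^*,g)+o(N^\alpha).\tag{S.16}$$

*Tilting.* Let $\Delta_i(s)$ be the sum of the losses in Lemma 4 over the terms of $g_i$, with $h=h_i$. By that lemma and (S.15), some $s=e^{-l}$ with $l_0\le l\le l_1$ satisfies
$$\sum_i\Delta_i(s)\le CN^\alpha/H.\tag{S.17}$$
Discard each term of $g_i$ for which the first entry attains the minimum in Lemma 4. Multiply the other terms by $e^{-sh_i}$. They remain integrable, so they are Gaussians. Their sum $g_i^s$ is a mixture, and $\sum_i|g_i^s|\le|g|$.

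For an inner tile, let $u_i=u_{a_i,B_i,s,P}$. We bound the integral of $F_\epsilon(u_i,g_i^s)$ over three regions.

On $\{h_i<0\}$, the integrand equals $g_i^s$. The integral is at most
$$\int_{W_i\cap\{h_i<0\}}F_\epsilon(0,\tilde g_i)+m_i+\Delta_i(s).$$

On $Z_i$, compare $g_i^s$ with $\tilde g_ie^{-sh_i}$. By homogeneity and the Lipschitz property, the integral is at most
$$\int_{Z_i}F_\epsilon(a_i,\tilde g_i)+C\int_{Z_i}(\tilde g_i-g_i)+C\Delta_i(s).$$

On the rest of $\{h_i>0\}$, the integrand is at most $Cu_i+g_ie^{-sh_i}$. The integral is at most
$$C\vartheta|P|+m_i+\vartheta\int g_i\,(1+(h_i)_+)^{-2}.$$

Sum these bounds, using (S.13)–(S.17) and $\sum_i|P|\le CN^\alpha$. This gives
$$\sum_{i\text{ inner}}J_\epsilon(u_i)\le J_\epsilon(Nq^*)+CN^\alpha\big(H^{-1}+\vartheta+\eta+TR^{-1/2}\big)+o(N^\alpha).$$
By (S.12), (2.1) and convergence of Riemann sums, the left side is at least
$$N^\alpha\Big(\Gamma'\int_\Sigma f^\alpha|K|^{1/(p+1)}dS-o(1)\Big).$$
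The four error terms can be made arbitrarily small. By Vitali's covering theorem, the integral over $\Sigma$ can be made arbitrarily close to $\mathcal A$. This proves (S.10).

Applying (S.9) and (S.10) to a normal density restricted to a ball, and to its complement, shows that $\Gamma_\pm<\infty$.

**Upper bound.** Fix $0<\epsilon<1$, and define on $\partial\Omega$ the continuous function
$$\bar e=f^\alpha\big(\Gamma|K|^{1/(p+1)}+\epsilon\big).$$
Let $x\in\partial\Omega$, and take $a$ and $B$ at $x$ in a patch centered there. Lemma 1 and Definition 1 provide $s\le\epsilon$, a parallelepiped $P$ and a mixture $g_x$ with
$$D_\epsilon(u_{a,B,s,P},g_x)+|g_x|<|P|\,\bar e(x).\tag{S.18}$$

Let $V$ be a small closed ball centered at $x$, and let $V'$ be a smaller concentric ball. Take $\varphi$ supported in $V$ and equal to $1$ near $V'$, such that both $\varphi$ and $1-\varphi$ are cutoffs. Put $w_x=N\varphi q^*e^{-sG/\delta}$.

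Tile the coordinate plane by translates $\xi+\sqrt\delta P$, and retain those inside the projection of $V'\cap\partial\Omega$. Restrict $w_x$ to the vertical prism over one such tile, and pull it back by the map $A$ at $\xi$. The result differs from $u_{a(\xi),B(\xi),s\nu(\xi),P}$ by $o(1)$ in $L^1$, uniformly over tiles. This follows from (S.2) and dominated convergence, since $G$ is at least half the vertical height in $V\cap\Omega$.

If $V$ is small enough, (S.4) and the strict inequality (S.18) show that a copy of $g_x$ handles each prism at cost at most $|P|\inf_{V\cap\partial\Omega}\bar e$. The part of $w_x$ outside the prisms costs at most $C_\epsilon$ times its mass. Therefore
$$\limsup_NN^{-\alpha}J_\epsilon(w_x)\le\int_{V\cap\partial\Omega}\bar e\,dS+\frac{C_\epsilon}{s}\int_{(V\setminus V')\cap\partial\Omega}f\,dS.\tag{S.19}$$

By Vitali's theorem, finitely many disjoint such balls $V_i$ cover all of $\partial\Omega$ except a set of $\omega$-measure less than $\epsilon$. We may take their spheres to be $dS$-null. Choose the $V_i'$ so large that their interiors have the same covering property and the last terms in (S.19) sum to less than $\epsilon$.

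Put $w=(1-\epsilon)\sum_iw_{x_i}$ and $v=Nq^*-w$. Then $v\ge\epsilon Nq^*\ge\epsilon w$, and
$$v=N\Big(1-\sum_i\varphi_i\Big)q^*+\sum_iN\varphi_iq^*\big[1-(1-\epsilon)e^{-s_iG/\delta}\big].$$
Apply Lemma 2 to each term, with its parameter $\epsilon$ set to $1$ for the first. Together with (S.5) and (S.19), this gives
$$\limsup_NN^{-\alpha}J_0(Nq^*)\le\int_{\partial\Omega}\bar e\,dS+2\epsilon+\epsilon^{\alpha'}\omega(\partial\Omega).\tag{S.20}$$
Letting $\epsilon\downarrow0$ in (S.10) and (S.20) proves (3.1).

For later use, note that the mixture constructed for (S.20) is at least $\epsilon Nq^*$. Its means are $O(\sqrt{\log N})$, and its covariance eigenvalues lie in $[c\delta^2,C]$.

**Positivity of the constants.** Take a target with $\mathcal A>0$, and suppose that $\Gamma=0$. By (3.1), there are mixtures with $D_0(Nq^*,g)+|g|=o(N^\alpha)$. They satisfy (S.11).

Apply Lemma 3 with one patch and $L=1$. Then $\int_\Lambda Nq^*\ge c_1N^\alpha$ for some $c_1>0$. Remove from $\Lambda$ the sets $A_x\{|y|\le M\}$ at all anchors, and call the remainder $\Lambda'$. For fixed $M$, the removed volume is $o(N^\alpha)/N$. Choosing $\eta$ small and then $M$ large gives
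$$\int_{\Lambda'}Nq^*\ge\frac{c_1}2N^\alpha,\qquad\int_{\Lambda'}g\le\Big(\eta+\frac T{M^2}\Big)C_0N^\alpha\le\frac{c_1}4N^\alpha.$$
Jensen's inequality now yields
$$D_0(Nq^*,g)\ge F\Big(\int_{\Lambda'}Nq^*,\int_{\Lambda'}g\Big)\ge cN^\alpha,$$
a contradiction. Thus $\Gamma_\pm>0$.

**Passage to a fixed number of components.** Optimizing over the total mass of $g$ gives
$$J_0(Nq^*)=\min_k(NE_k'+k),$$
where $E_k'=E_k$ for KL and $E_k'=2\sqrt{1+E_k}-2$ for $\chi^2$. Taking $N=ck^{1/\alpha}$ in (S.9), and using monotonicity in $k$, gives $E_k'=O(k^{-2/(p-1)})$. Hence $E_k'/E_k\to1$, and the last assertion of the theorem follows. When $\mathcal A=0$, the same argument with (3.1) gives (3.2).

Suppose that $\mathcal A>0$, and let $k_N$ be a minimizer. Apply (3.1) at $N$ and at $tN$. Every limit point $(x,y)$ of $N^{-\alpha}(NE'_{k_N},k_N)$ satisfies
$$x+y=\Gamma\mathcal A,\qquad tx+y\ge\Gamma\mathcal A\,t^\alpha\quad(t>0).$$
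Tangency at $t=1$ forces $x=\alpha\Gamma\mathcal A$ and $y=(1-\alpha)\Gamma\mathcal A$.

Given $k$, choose two values of $N$ with $(1-\alpha)\Gamma\mathcal AN^\alpha=(1\pm\eta)k$. For large $k$, the corresponding minimizers lie on either side of $k$. Monotonicity of $E'_k$, followed by $\eta\downarrow0$, proves (3.2). ∎

## Appendix C: Proof of Theorem 2

Put $w_i=q^*(X_i)/\pi_i(X_i)$ and
$$L_n(q)=\sum_iw_i\log\frac{q^*(X_i)}{q(X_i)},$$
omitting terms with $w_i=0$. Then $(\hat k,\hat q)$ minimizes $L_n(q)+p_*\lambda_n(\hat\rho/\rho)k$.

**A uniform lower bound.** Fix $\epsilon,\eta\in(0,1)$. We claim that, with probability tending to one,
$$L_n(q)\ge(1-\eta)\,nD_\epsilon(q^*,q)-Ck\log n\qquad\text{for all }k\text{ and all }q\in\mathcal G_{k,n}.\tag{S.21}$$
We use the standard device of averaging $q$ with the true density (see van de Geer, 2000). On $\Omega$, let
$$\ell_q=\log\frac{(1+\epsilon)q^*}{q+\epsilon q^*},\qquad\mu_q=\int q^*\ell_q=\frac{D_\epsilon(q^*,q)}{1+\epsilon}.$$
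Concavity of the logarithm gives $\log(q^*/q)\ge(1+\epsilon)\ell_q$. Also $\ell_q\le\log(2/\epsilon)$ and $\int q^*e^{-\ell_q}\le1$.

For $0\le v\le1$ and $x\ge-\log(2/\epsilon)$, we have
$$e^{vx}-1-vx\le(2/\epsilon)\,v^2(e^x-1-x).$$
Take $t=\eta\epsilon/(2\bar w)$, $v=tw_i$ and $x=-\ell_q(X_i)$. By (B1),
$$\mathbb E\big[e^{-tw_i\ell_q(X_i)}\mid\text{past}\big]\le1-t\mu_q+(2/\epsilon)t^2\bar w\mu_q\le e^{-(1-\eta)t\mu_q}.$$
Iterating and applying Markov's inequality, we obtain for each fixed $q$
$$\mathbb P\Big(\sum_iw_i\ell_q(X_i)\le(1-\eta)n\mu_q-u/t\Big)\le e^{-u}.\tag{S.22}$$

Let $\pi_0$ be the density proportional to $(1+|x|)^{-p-1}$. The permitted normal densities and their first parameter derivatives are bounded by $n^C\pi_0$. Hence $\mathcal G_{k,n}$ has a net of at most $n^{C_1k}$ densities such that each $q$ has a net point $q'$ with $|q-q'|\le\pi_0/n$.

For such a pair, $n|\mu_q-\mu_{q'}|\le1/\epsilon$ and
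$$\sum_iw_i|\ell_q-\ell_{q'}|(X_i)\le\frac1{n\epsilon}\sum_i\frac{\pi_0(X_i)}{\pi_i(X_i)}.$$
The right side does not depend on $q$ or $k$, and its expectation is at most $1/\epsilon$. Apply (S.22) with $u=(C_1+1)k\log n$, and take a union bound over the nets and over $k$. This proves (S.21).

**Part (a).** Fix $\eta>0$, and normalize the mixture constructed for (S.20), with its parameter $\epsilon$ small enough. For large $n$, this gives a deterministic $q_n\in\mathcal G_{k_n,n}$ with
$$N\,\mathbb D(q^*\|q_n)+k_n\le(\Gamma\mathcal A+\eta)N^\alpha.$$
The unnormalized mixture has mass at most $5N$ by (S.3), so $q_n\ge cq^*$.

Since $x^2\le C(e^x-1-x)$ for $x\ge\log c$, we have $\int q^*\log^2(q^*/q_n)\le C\,\mathbb D(q^*\|q_n)$. The martingale sum $L_n(q_n)-n\mathbb D(q^*\|q_n)$ therefore has variance $O(\lambda_nN^\alpha)$. In particular it is $o_P(\lambda_nN^\alpha)$.

Compare $(\hat k,\hat q)$ with $(k_n,q_n)$, apply (S.21), and divide by $p_*\lambda_n$. Since $\log n=o(\lambda_n)$ and $\eta$ is arbitrary, for each fixed $\epsilon\in(0,1)$ we obtain
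$$ND_\epsilon(q^*,\hat q)+\hat k\le(\Gamma\mathcal A+o_P(1))N^\alpha.\tag{S.23}$$
The Hellinger bound follows, because $F_\epsilon(a,b)\ge c(\sqrt a-\sqrt b)^2$.

For each $t>0$, (S.10) gives
$$tND_\epsilon(q^*,\hat q)+\hat k\ge J_\epsilon(tNq^*)\ge(\Gamma_\epsilon\mathcal A\,t^\alpha-o(1))N^\alpha.$$
Subtract $t$ times (S.23). Since $\Gamma_\epsilon\uparrow\Gamma$ as $\epsilon\downarrow0$,
$$(1-t)\,\hat kN^{-\alpha}\ge\Gamma\mathcal A\,(t^\alpha-t)-o_P(1).$$
Letting $t$ approach $1$ from each side gives $\hat kN^{-\alpha}\to(1-\alpha)\Gamma\mathcal A$ in probability. This proves (a), because $1-\alpha=2/(p+1)$.

**Part (b).** By (A1), there is a normal density $\pi_*$ with $q^*\le C\pi_*$. Let $X_i'=X_i$ if $X_i\in[-n,n]^p$, and $X_i'=0$ otherwise. For large $n$, the density
$$q=\frac12\pi_*+\frac1{2n}\sum_i\mathsf n_{1/n}(\cdot-X_i')$$
belongs to $\mathcal G_{n+1,n}$.

At observations in the cube, $\log(q^*/q)\le C-(p-1)\log n$. At all other observations, $\log(q^*/q)\le C$. By (B1) and a martingale variance bound, both $\sum_iw_i$ and its restriction to observations in the cube equal $n(1+o_P(1))$.

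When $\lambda_n=o(\log n)$, the minimum of the criterion is therefore at most $-(p-1-o_P(1))\,n\log n$. By (S.21), it is at least $-C\hat k\log n$ with probability tending to one. Hence $\mathbb P(\hat k\ge cn)\to1$. ∎
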